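\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}

\title{A sharp computational threshold for attractive correlation-adaptive priors in linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian variable selection, correlated predictors can be encouraged to enter together by weighting each model of a given size by a negative power, $-a$, of its Gram determinant. We determine when this prior can be approximately sampled and normalized. Over Gram matrices with condition number at most $\kappa$, both tasks take randomized polynomial time if $a\le 4\sqrt\kappa/(\sqrt\kappa-1)^2$. For larger $a$ neither does, unless $\NP=\RP$. More generally, for weights $\exp\{\tr\varphi(G_S)\}$ with $\varphi'$ operator monotone and the spectrum of the Gram matrix $G$ in a fixed interval, the threshold is the point where a semicircle integral of $\varphi''$ equals one. Apart from the boundary point, the same dichotomy holds for $p\gg n$ when variable-specific prior weights are allowed, under a sparse Riesz condition whose order is a large constant times the model size. The results are worst-case and concern the prior, not the posterior for a general response.
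\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that $n$ responses follow the linear model
\[ Y=X\beta+\eps, \]
with an $n\times p$ design $X$ and a sparse coefficient vector $\beta$. A Bayesian analysis needs a prior for the configuration $S=\{j:\beta_j\ne0\}$. When the predictors are collinear, it is natural to let this prior depend on $G=n^{-1}X^\top X$ through the principal submatrix $G_S$.

The dependence can go in two directions. Dilution priors \citep{george} and determinantal priors \citep{kojima} are repulsive, that is, they keep correlated predictors apart. Ising priors \citep{li} and the powered correlation prior of \citet{krishna} can be attractive. \citet{liu} cover both directions by taking $\pi(S\mid |S|=s)\propto\det(G_S)^{-\lambda/(2s)}$ and estimating $\lambda$ from the data. The normalizing constant of their prior has $\binom ps$ terms. It is needed to compare different values of $s$ and of $\lambda$, and they replace it by $\binom ps$. For bounded eigenvalues and fixed $\lambda$ this is accurate up to a constant factor, but only because the prior is then within a constant factor of uniform. An effect of constant size per selected variable requires $\lambda$ proportional to $s$. How strong can the attraction be before the prior is no longer computable?

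Existing theory mostly treats the repulsive case. Powers of the determinant between $0$ and $1$ can be sampled in polynomial time, by log-concavity \citep{anari}, and very large positive powers cannot unless $\NP=\RP$ \citep{ohsaka}. \citet{chen} treat products of log-concave measures. Log-concavity is not available for negative powers. \citet{ishibashi} propose determinantal models with attraction, together with samplers, and \citet{rebeschini} give general sufficient conditions for rapid mixing in terms of pairwise interactions. We know of no threshold result for attractive determinantal priors. The closest analogue is the threshold of \citet{carlson} for the ferromagnetic Ising model at fixed magnetization on graphs of bounded degree.

Here we find the exact threshold, for every negative power and every condition number, as a special case of a criterion for a large class of spectral priors. The algorithmic half uses the integrated Bochner method \citep{boudou,chen}. Its main new ingredient is a way of sharing each pairwise interaction unequally between two parallel moves, so that the total charged to any move is bounded by a Kantorovich-type matrix inequality. The hardness half uses a random orthogonal involution that attains this bound. The use of bistable gadgets goes back to \citet{sly}. From \citet{carlson} we take the plan of handling the size constraint by rejection below the threshold and by a balanced cut problem above it.

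Section~\ref{s:model} defines the priors and shows by example why the usual bounds on interactions miss the threshold. Section~\ref{s:main} states the theorems and Section~\ref{s:comp} describes the algorithm. All proofs are in the Appendix.

\section{Model specification}
\label{s:model}

\subsection{The prior}

Given a function $\varphi$, weights $z_1,\dots,z_p>0$ and a size $1\le s<p$, put
\begin{equation}
\label{eq:prior}
w(S)=\exp\{\tr\varphi(G_S)\}\prod_{j\in S}z_j,\qquad Z_s=\sum_{|S|=s}w(S),\qquad \pi_s(S)=\frac{w(S)}{Z_s}\,1\{|S|=s\}.
\end{equation}
The trace is the sum of $\varphi$ over the eigenvalues of $G_S$, and $w(\emptyset)=1$. The weights carry any information on individual variables. A full prior is obtained by mixing $\pi_s$ over $s$. The prior of \citet{liu} has $z\equiv1$ and $\varphi(x)=-a\log x$ with $a=\lambda/(2s)$. They also exclude configurations whose condition number is polynomially large in $p$, which has no effect for large $p$ under the eigenvalue bounds used here.

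\subsection{The computational problems}

The input is $(G,z,s)$, with rational entries. A \emph{polynomial-time sampler} returns a configuration whose law is within $\epsilon$ of $\pi_s$ in total variation. A \emph{fully polynomial randomized approximation scheme} (FPRAS) returns $Z_s$ up to a factor $1\pm\epsilon$ with probability at least $3/4$. Both must run in time polynomial in $1/\epsilon$ and the length of the input.

\subsection{A motivating example}
\label{ss:example}

Write $S+j$ for $S\cup\{j\}$. For distinct $i,j\notin S$, define the \emph{interaction}
\begin{equation}
\label{eq:K}
K=\frac14\log\frac{w(S)\,w(S+i+j)}{w(S+i)\,w(S+j)}.
\end{equation}
For an Ising model this is the coupling between sites $i$ and $j$. The familiar condition for rapid mixing asks that the interactions of each variable sum to less than one.

Take $\varphi=-a\log x$, an integer $\kappa\ge2$, $p=\kappa$, and $G^{-1}=I+(1-1/\kappa)11^\top$, so that $G$ has condition number $\kappa$. If $S$ contains every variable except $i$ and $j$, then
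\[ K=-\frac a4\log\Bigl\{1-\Bigl(\frac{\kappa-1}{2\kappa-1}\Bigr)^2\Bigr\}\ge\frac a{36}. \]
The interactions of one variable therefore sum to at least $a(\kappa-1)/36$, and a condition of the familiar kind needs $a=O(1/\kappa)$. The true threshold is about $4/\sqrt\kappa$ for large $\kappa$. The reason for the gap is that these large interactions are screened off as soon as a few variables leave the model. A sharp argument has to use this screening.

\section{Computational properties}
\label{s:main}

\subsection{Setup and assumptions}

An interval $[\ell,u]$ with $0\le\ell<u$ and the function $\varphi$ are fixed throughout. Recall that $f$ is operator monotone on an interval if $A\preceq A'$ implies $f(A)\preceq f(A')$ for all symmetric matrices with spectra in that interval.

\begin{asmp}
\label{a:phi}
The derivative $\varphi'$ is operator monotone on an open interval containing $[\ell,u]$, and $\varphi$ can be evaluated to $k$ digits in time polynomial in $k$.
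\end{asmp}

Operator monotonicity of $\varphi'$ is the standard condition that makes every interaction nonnegative for every design \citep{audenaert,friedland}. This is the sense in which the prior is attractive.

\begin{asmp}
\label{a:global}
The eigenvalues of $G$ lie in $[\ell,u]$.
\end{asmp}

Section~\ref{ss:sparse} relaxes Assumption~\ref{a:global}. The results are governed by the number
\begin{equation}
\label{eq:B}
\B=\frac1{2\pi}\int_\ell^u\varphi''(x)\sqrt{(u-x)(x-\ell)}\,dx.
\end{equation}
The following choices satisfy Assumption~\ref{a:phi} for rational $a>0$, with $\ell>0$ in the first two.
\begin{center}
\begin{tabular}{lll}
\hline
Prior & $\varphi(x)$ & $\B$\\
\hline
Negative power of the determinant & $-a\log x$ & $a(\sqrt u-\sqrt\ell)^2/(4\sqrt{u\ell})$\\
Spectral entropy & $ax\log x$ & $a(\sqrt u-\sqrt\ell)^2/4$\\
Ising prior on squared correlations & $ax^2$ & $a(u-\ell)^2/8$\\
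\hline
\end{tabular}
\end{center}
The class is closed under addition. For $\ell>0$ it also contains $-\frac12\log(1+gx^{1+\lambda})$ with rational $g>0$ and $-1\le\lambda\le0$, since the derivative is a nonpositive multiple of $1/(x^{-\lambda}+gx)$. This function gives the determinant factor in the marginal likelihood under a powered correlation slab with fixed scale.

\subsection{At and below the threshold}

For a family $\D$ of configurations, we say that $w$ satisfies the \emph{Poincar\'e inequality on $\D$ with constant $\delta$} if, for every $f$,
\begin{equation}
\label{eq:PI}
\delta\sum_{S\in\D}w(S)\{f(S)-\bar f\}^2\le\mathcal E(f):=\sum\sqrt{w(S)w(S+j)}\,\{f(S+j)-f(S)\}^2.
\end{equation}
Here $\bar f$ is the $w$-weighted mean over $\D$, and the last sum is over all $S$ and $j\notin S$ with $S,S+j\in\D$.

\begin{thm}
\label{thm:easy}
Suppose that Assumptions~\ref{a:phi} and~\ref{a:global} hold, and let the weights $z$ be arbitrary. If $\B<1$, then \eqref{eq:PI} holds on the family of all configurations with $\delta=2(1-\B)$. If $\B\le1$, there are a polynomial-time sampler for $\pi_s$ and an FPRAS for $Z_s$, valid for every $s$.
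\end{thm}

\begin{proof}
See Appendix~\ref{ss:proof1}.
\end{proof}

\subsection{Above the threshold}

Beyond $\B=1$, not even a very crude approximation is possible in the worst case.

\begin{thm}
\label{thm:hard}
Suppose that Assumption~\ref{a:phi} holds and $\B>1$, and fix $\xi>0$. Consider inputs that satisfy Assumption~\ref{a:global} and have $z\equiv1$, $s=p/2$, and a constant diagonal in $G$. Unless $\NP=\RP$, no randomized polynomial-time algorithm does either of the following on all these inputs:
\begin{enumerate}
\item[(i)] samples from $\pi_s$ within total variation distance $1/2$;
\item[(ii)] approximates $Z_s$ within a factor $\exp(p^{1-\xi})$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proof2}.
\end{proof}

For a power of the determinant, rescaling $G$ leaves $\pi_s$ unchanged, so only the condition number matters. The two theorems then give a complete dichotomy.

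\begin{cor}
\label{cor:det}
Fix a rational $a>0$ and $\kappa>1$, and assume $\NP\ne\RP$. Over all sizes $s$ and all correlation matrices with condition number at most $\kappa$, the prior $\pi_s(S)\propto\det(G_S)^{-a}$ has a polynomial-time sampler if and only if
\[ a\le\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}. \]
The same condition is necessary and sufficient for an FPRAS for its normalizing constant.
\end{cor}

In the parametrization of \citet{liu}, the condition is $\lambda\le8s\sqrt\kappa/(\sqrt\kappa-1)^2$.

The threshold also appears in an ordinary posterior. Take a uniform prior on configurations of size $s$, Gaussian errors with variance $\sigma^2$, and the slab $\mathsf N(0,\sigma^2gn^{-1}I)$. If $X^\top Y=0$, the posterior for $S$ is proportional to $\det(I+gG_S)^{-1/2}$. Here $\B\le1$ exactly when $(1+gu)/(1+g\ell)\le49+20\sqrt6$. Above that value the determinant factor alone makes the posterior hard to sample.

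\subsection{High-dimensional designs}
\label{ss:sparse}

If $p>n$, then $G$ is singular and Assumption~\ref{a:global} forces $\ell=0$. The usual replacement is the sparse Riesz condition of \citet{zhang}.

\begin{asmp}
\label{a:sparse}
The eigenvalues of $G_S$ lie in $[\ell,u]$ whenever $|S|\le Ds$.
\end{asmp}

\begin{thm}
\label{thm:sparse}
Suppose that Assumption~\ref{a:phi} holds, and allow arbitrary weights $z$.
\begin{enumerate}
\item[(i)] If $\B<1$, there is a constant $D=D(\varphi,\ell,u)$ such that a polynomial-time sampler and an FPRAS exist for all inputs satisfying Assumption~\ref{a:sparse}.
\item[(ii)] If $\B>1$, then for any fixed $D\ge1$ and $\xi>0$ neither exists for the inputs satisfying Assumption~\ref{a:sparse} and $\mathrm{rank}(G)\le p^\xi$, unless $\NP=\RP$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{ss:proof3}.
\end{proof}

The case $\B=1$ is left open under Assumption~\ref{a:sparse}. The hard inputs in part~(ii) have unequal weights, and we make no hardness claim for equal weights with $s=o(p)$.

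\section{Implementation details}
\label{s:comp}

\subsection{Stochastic search of the configuration space}
\label{ss:chain}

The size constraint is first relaxed. For $t>0$ let $w_t(S)=t^{|S|}w(S)$. Let $\D$ be the family of all configurations for Theorem~\ref{thm:easy}, and the family defined in Appendix~\ref{ss:proof3} for Theorem~\ref{thm:sparse}. Call two members of $\D$ neighbors if they differ by adding or deleting one variable. From the current state $S$, the chain proceeds as follows.
\begin{enumerate}
\item Give each neighbor $T$ the score $\sqrt{w_t(T)}$, and give $S$ the score $p\sqrt{w_t(S)}$.
\item Choose the next state with probability proportional to its score.
\end{enumerate}
This resembles the shotgun search of \citet{hans}, with the square-root scores of \citet{zanella}. In equilibrium, and given that the chain stays put at a step, its state has law proportional to $w_t$.

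\subsection{Choice of tuning parameters}
\label{ss:tuning}

\subsubsection{Choice of $t$}

By eigenvalue interlacing there is a constant $\Lambda=\Lambda(\varphi,\ell,u)\ge1$ such that
\begin{equation}
\label{eq:inc}
z_j/\Lambda\le w(S+j)/w(S)\le\Lambda z_j
\end{equation}
whenever $j\notin S$ and $G_{S+j}$ has spectrum in $[\ell,u]$. Order the weights as $z_1\ge\dots\ge z_p$ and define $t_-$ and $t_+$ by
\begin{equation}
\label{eq:t}
t_-\sum_{j\ge1}z_j=\frac1{2\Lambda},\qquad t_+\sum_{j>s}z_j=4\Lambda s.
\end{equation}
One trial of the sampler draws $t$ uniformly from the points $t_+e^{-i/p}$, $i=0,1,\dots$, that exceed $t_-/e$. It runs the chain from $\emptyset$ for polynomially many steps, and accepts the final state if it has size $s$ and the chain stayed put at the last step. Trials are repeated until one is accepted. We have not tried to optimize the running time.

\subsubsection{Choice of the strength of attraction}

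Let $Z_s(\alpha)$ be the normalizing constant when $\varphi$ is replaced by $\alpha\varphi$. Then $Z_s(0)$ is an elementary symmetric polynomial in $z$ and can be computed exactly. The ratio $Z_s(\alpha+1/s)/Z_s(\alpha)$ is the mean of $\exp\{s^{-1}\tr\varphi(G_S)\}$ under the prior with function $\alpha\varphi$. This variable is bounded above and below by positive constants. Averaging it over polynomially many samples for each $\alpha=0,1/s,\dots,1-1/s$ therefore gives an FPRAS for $Z_s(1)$ and for the intermediate constants. These are the denominators needed to choose the strength by marginal likelihood. The numerators depend on the response and are not covered by our theorems.

\appendix

\section{Technical details}

\subsection{Preliminary lemmas}

The letters $c$ and $C$, and the constants in $O(\cdot)$, depend only on $(\varphi,\ell,u)$ unless stated otherwise.

L\"owner's theorem states that an operator monotone function on $(-1,1)$ has the form $f(0)+\int y(1+\rho y)^{-1}\omega(d\rho)$, for a finite positive measure $\omega$ on $[-1,1]$ \citep[Section~V.4]{bhatia}. After rescaling and integrating, Assumption~\ref{a:phi} gives $\rho_0\in(0,1)$ and such a measure on $[-\rho_0,\rho_0]$ with
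\begin{equation}
\label{eq:loewner}
\varphi\Bigl(\frac{u+\ell}2+\frac{u-\ell}2y\Bigr)=\varphi_0+\varphi_1y+\chi(y),\quad \chi=\int\chi_\rho\,\omega(d\rho),\quad \chi_\rho(y)=\frac{\rho y-\log(1+\rho y)}{\rho^2},
\end{equation}
for $|y|<1/\rho_0$, where $\chi_0(y)=y^2/2$. Put $\gamma_\rho=(1-\rho^2)^{-1/2}$. Integration by parts in \eqref{eq:B} gives
\[ \B=\int\B_\rho\,\omega(d\rho),\qquad \B_\rho=\frac1{2\pi}\int_0^\pi\frac{\cos^2\vartheta}{1+\rho\cos\vartheta}\,d\vartheta=\frac{\gamma_\rho-1}{2\rho^2},\qquad\B_0=\frac14. \]

An \emph{edge} in direction $i$ is a pair $e=\{S,S+i\}$ with $i\notin S$. For $j\ne i$, changing the status of $j$ in both sets gives a parallel edge $e'$. The four sets form a \emph{face}, whose interaction \eqref{eq:K} is denoted by $K_{e,j}$. On a face, the subscripts $00,10,01,11$ record whether $i$ and $j$ are present.

\begin{lem}
\label{lem:share}
Under Assumptions~\ref{a:phi} and~\ref{a:global}, there are numbers $\theta_{e,j}\ge0$ such that
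\[ \text{\rm(a)}\ \sum_{j\ne i}\theta_{e,j}\le\B,\qquad \text{\rm(b)}\ 0\le K_{e,j}\le\sqrt{\theta_{e,j}\theta_{e',j}},\qquad \text{\rm(c)}\ K_{e,j}\le C\theta_{e,j}. \]
Each $\theta_{e,j}$ depends only on the submatrix of $G$ indexed by the largest set in the face.
\end{lem}

\begin{proof}
Let $M=\{2G-(u+\ell)I\}/(u-\ell)$, so that $\|M\|\le1$. Terms of $\log w(S)$ that are additive over the elements of $S$ cancel in \eqref{eq:K}. Hence $K_{e,j}=\int K^\rho\,\omega(d\rho)$, where $K^\rho$ is the interaction of $\exp\{\tr\chi_\rho(M_S)\}$. It suffices to find numbers $\theta^\rho_{e,j}$ for each $\rho$, with $\B_\rho$ in place of $\B$, and integrate them against $\omega$. Property (b) is preserved by the Cauchy--Schwarz inequality. For $\rho=0$, take $\theta^0_{e,j}=K^0=M_{ij}^2/4$.

For $\rho\ne0$, put $A=\gamma_\rho(I+\rho M)$. Its eigenvalues lie between $\gamma_\rho(1-|\rho|)$ and $\gamma_\rho(1+|\rho|)$. These two numbers have product $1$ and sum $2\gamma_\rho$, so
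\begin{equation}
\label{eq:kant}
A^2+I\preceq2\gamma_\rho A.
\end{equation}
Let $g(S)=\det A_S$. For $e=\{S,S+i\}$ and the face spanned by $e$ and $j$, define
\[ \Omega=g_{10}g_{01}-g_{00}g_{11},\qquad \theta^\rho_{e,j}=\frac{\Omega}{4\rho^2g(S)g(S+i)}. \]

Let $r$ be the vector with $r_i=1$, $r_S=-A_S^{-1}A_{S,i}$, and zeros elsewhere. Put $q=g(S+i)/g(S)$. Then $(Ar)_S=0$ and $(Ar)_i=r^\top Ar=q$.

If $j\notin S$, then $(Ar)_j$ is the $(i,j)$ entry of the Schur complement of $A_S$, so $\Omega=g(S)^2(Ar)_j^2$. If $j\in S$, then $r_j/q$ is the $(i,j)$ entry of $A_{S+i}^{-1}$, and Jacobi's identity for complementary minors gives $\Omega=g(S+i)^2r_j^2/q^2$. Thus $\Omega\ge0$, and $4\rho^2\theta^\rho_{e,j}$ equals $(Ar)_j^2/q$ in the first case and $r_j^2/q$ in the second. Summing over $j$ and using \eqref{eq:kant},
\[ 4\rho^2\sum_{j\ne i}\theta^\rho_{e,j}=\frac{\|Ar\|^2-q^2+\|r\|^2-1}{q}\le2\gamma_\rho-q-\frac1q\le2(\gamma_\rho-1). \]
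This is (a).

Next, $4\rho^2K^\rho=\log\{g_{10}g_{01}/(g_{00}g_{11})\}\ge0$. Therefore
\[ 4\rho^2\sqrt{\theta^\rho_{e,j}\theta^\rho_{e',j}}=\frac{\Omega}{\sqrt{g_{00}g_{10}g_{01}g_{11}}}=2\sinh(2\rho^2K^\rho)\ge4\rho^2K^\rho, \]
which is (b). The ratio of the values of $g$ along an edge is a Schur complement and lies between the extreme eigenvalues of $A$. Hence $\theta^\rho_{e',j}\le\theta^\rho_{e,j}(1+\rho_0)/(1-\rho_0)$, and (c) follows from (b).
\end{proof}

We now set up the Bochner method. Let $\D$ be closed under taking subsets. Give each edge $e=\{S,T\}$ in $\D$ a conductance $c_e>0$, and define
\[ Lf(S)=\frac1{w(S)}\sum_{T}c_{\{S,T\}}\{f(S)-f(T)\}, \]
where the sum is over the neighbors of $S$. For $e=\{S,S+i\}$, write $w_e^-=w(S)$, $w_e^+=w(S+i)$ and $d_e=f(S+i)-f(S)$. The operator $L$ is self-adjoint on $L^2(w)$, its kernel consists of the constants, and $\langle f,Lf\rangle=\sum_ec_ed_e^2$. Testing on eigenfunctions shows that
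\begin{equation}
\label{eq:bochner}
\|Lf\|^2\ge\delta\sum_ec_ed_e^2\ \text{ for all }f\quad\Longrightarrow\quad\delta\sum_Sw(S)\{f(S)-\bar f\}^2\le\sum_ec_ed_e^2\ \text{ for all }f.
\end{equation}
Expanding the square, $\|Lf\|^2$ is the sum of a diagonal term $c_e^2(1/w_e^-+1/w_e^+)d_e^2$ for each edge and a cross term for each pair of edges with a common endpoint. On a face, label the edges in direction $i$ as $i0$ and $i1$ according to whether $j$ is absent or present, and define $j0$ and $j1$ likewise. The four cross terms of the face add up to
\begin{equation}
\label{eq:cross}
Q=2\Bigl(\frac{c_{i0}c_{j0}}{w_{00}}d_{i0}d_{j0}-\frac{c_{i0}c_{j1}}{w_{10}}d_{i0}d_{j1}-\frac{c_{i1}c_{j0}}{w_{01}}d_{i1}d_{j0}+\frac{c_{i1}c_{j1}}{w_{11}}d_{i1}d_{j1}\Bigr).
\end{equation}
Since the $d_e$ are increments of a function, $d_{i0}-d_{i1}=d_{j0}-d_{j1}$. We denote this common value by $2\zeta$.

\begin{lem}
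\label{lem:face}
Suppose that $c_e=(w_e^-w_e^+)^{1/2}$ on the four edges of a face with interaction $K\ge0$. If nonnegative numbers $\theta_e$ satisfy $\theta_{i0}\theta_{i1}\ge K^2$ and $\theta_{j0}\theta_{j1}\ge K^2$, then
\[ Q+\sum_{e\in\{i0,i1,j0,j1\}}\theta_e(w_e^-+w_e^+)d_e^2\ge0. \]
\end{lem}

\begin{proof}
Let $W=(w_{00}w_{10}w_{01}w_{11})^{1/4}$, so that $\sqrt{w_{00}w_{11}}=We^K$ and $\sqrt{w_{10}w_{01}}=We^{-K}$. Write $d_{i0},d_{i1}=\bar d_i\pm\zeta$ and $d_{j0},d_{j1}=\bar d_j\pm\zeta$. Then \eqref{eq:cross} becomes
\[ Q=8W(\zeta^2\cosh K-\bar d_i\bar d_j\sinh K)\ge8W\zeta^2\cosh K-4W(\bar d_i^2+\bar d_j^2)\sinh K. \]
By the Cauchy--Schwarz inequality, $(w_{00}+w_{10})(w_{11}+w_{01})\ge4W^2\cosh^2K$. The inequality of arithmetic and geometric means, with $K\cosh K\ge\sinh K$, shows that the edges $i0$ and $i1$ contribute at least
\[ 4WK\cosh K\,|d_{i0}d_{i1}|\ge4W(\bar d_i^2-\zeta^2)\sinh K. \]
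The same holds in direction $j$. The total is at least $8W\zeta^2(\cosh K-\sinh K)\ge0$.
\end{proof}

\begin{lem}
\label{lem:alg}
Let $\D$ be closed under taking subsets, contain all sets of size at most $s+1$, and have a polynomial-time membership test. Suppose that \eqref{eq:inc} holds on $\D$ and that $w_t$ satisfies \eqref{eq:PI} on $\D$ with constant $\delta>0$ for every $t\le t_+$. Then the procedure of Section~\ref{s:comp} samples $\pi_s$ within distance $\epsilon$ in time polynomial in the input length, $1/\delta$ and $1/\epsilon$.
\end{lem}

\begin{proof}
Fix $t\le t_+$. Let $Z=\sum_{S\in\D}w_t(S)$, let $\prob_t=w_t/Z$, and let $c_e$ be the geometric mean of $w_t$ on the edge $e$. The chain is reversible with respect to $\tilde w(S)=pw_t(S)+\sum_{e\ni S}c_e$. Its unnormalized Dirichlet form is $\mathcal E$, and $\sum_S\tilde w(S)\le2pZ$. For every $f$,
\[ \sum_{e=\{S,T\}}2c_e|f(S)f(T)|\le p\sum_Sw_t(S)f(S)^2. \]
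This shows that the transition operator is positive semidefinite. It also shows, when $\bar f=0$, that
\[ \sum_S\tilde w(S)f(S)^2\le\mathcal E(f)+2p\sum_Sw_t(S)f(S)^2\le(1+2p/\delta)\mathcal E(f). \]
So the relaxation time is at most $1+2p/\delta$. The state $\emptyset$ has stationary mass at least $1/(2Z)$, and $Z\le\prod_j(1+\Lambda tz_j)$. The chain therefore mixes from $\emptyset$ in polynomial time. In equilibrium it stays put with probability at least $1/2$, and its state then has law $\prob_t$. Given also $|S|=s$, the law is $\pi_s$, whatever the value of $t$.

It remains to bound the acceptance probability. At $t=t_-$ we have $Z\le e^{1/2}$, so $\prob_t(|S|\le s)>1/2$. At $t=t_+$ and for $k\le s$, \eqref{eq:inc} and \eqref{eq:t} give
\[ (k+1)\prob_t(|S|=k+1)=\sum_{|S|=k}\sum_{j\notin S}\prob_t(S+j)\ge4s\,\prob_t(|S|=k). \]
The size probabilities thus at least double up to size $s+1$, and $\prob_t(|S|\le s)\le1/2$. By continuity, $\prob_{t^\star}(|S|\le s)=1/2$ for some $t^\star\in[t_-,t_+]$.

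Apply \eqref{eq:PI} at $t^\star$ to $f=1\{|S|\le s\}$. By the Cauchy--Schwarz inequality,
\[ \frac\delta4\le\sum_{|S|=s}\sum_{j\notin S}\sqrt{\prob_{t^\star}(S)\prob_{t^\star}(S+j)}\le p\sqrt{\prob_{t^\star}(|S|=s)}. \]
The grid has a point $t\in(t^\star e^{-1/p},t^\star]$, and there $\prob_t(|S|=s)\ge\delta^2/(16ep^2)$. The grid has polynomial size, so a trial in equilibrium is accepted with probability at least some inverse polynomial $q$. It suffices to run each chain to within $\epsilon q/8$ of equilibrium and to make $O\{q^{-1}\log(2/\epsilon)\}$ trials. Polynomially many digits of the scores make rounding errors negligible.
\end{proof}

For the hardness proof we use the following concentration inequality \citep[Theorem~5.17]{meckes}. If a function of independent Haar matrices in $SO(N)$ is $L_0$-Lipschitz for the $\ell_2$-sum of the Frobenius distances, then it exceeds its mean by $x$ with probability at most $\exp\{-(N-2)x^2/(24L_0^2)\}$. In particular, for a $C\sqrt N$-Lipschitz function $f$ and $N\ge4$,
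\begin{equation}
\label{eq:conc}
\prob(|f-\E f|\ge x)\le2e^{-cx^2}.
\end{equation}
For even $N$, a \emph{random involution} is a matrix $J=U\,\mathrm{diag}(I_{N/2},-I_{N/2})\,U^\top$ with $U$ Haar on $SO(N)$. It has mean zero, and its law is invariant under all orthogonal conjugations.

\begin{lem}
\label{lem:well}
There are a constant $c_0$ and a continuous function $\Phi$ on $[0,1]$, twice continuously differentiable on $(0,1)$, such that for all $S\subseteq\{1,\dots,N\}$ with $|S|=k$,
\[ \E\tr\chi(J_S)+\log\binom Nk=N\Phi(k/N)+c_0k+O(N^{3/4}). \]
If $\B>1$, then $\Phi$ attains its maximum $\Phi^\star$ at $\frac12\pm\Delta$ for some $\Delta\in(0,\frac12)$, and there is $\eta>0$ such that $\Phi(x)\le\Phi^\star-\eta(|x-\frac12|-\Delta)^2$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $h$ be the binary entropy function. Fix $\rho\ne0$ with $|\rho|\le\rho_0$ and write $\gamma=\gamma_\rho$. By invariance, $\binom Nk\E\det(I+\rho J_S)$ is the sum of the principal minors of order $k$ of $I+\rho J$. This is the coefficient of $\sigma^k$ in $\{1+\sigma(1+\rho)\}^{N/2}\{1+\sigma(1-\rho)\}^{N/2}$. The function $\log\det(I+\rho J_S)$ is $C\sqrt N$-Lipschitz in $U$, so \eqref{eq:conc} gives $\E\log\det=\log\E\det+O(1)$. Apply Stirling's formula to the largest term of the coefficient, and use $\E\tr J_S=0$. Uniformly in $k$,
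\begin{equation}
\label{eq:psi}
N^{-1}\E\tr\chi_\rho(J_S)=\psi_\rho(k/N)+O\Bigl(\frac{\log N}{\rho^2N}\Bigr),
\end{equation}
where
\[ \rho^2\psi_\rho(x)=h(x)-\inf_{\sigma>0}\Bigl[\tfrac12\log\{1+2\sigma+(1-\rho^2)\sigma^2\}-x\log\sigma\Bigr]. \]
The left side of \eqref{eq:psi} is Lipschitz in $\rho$, uniformly in $N$ and $k$. So is its limit $\psi_\rho(x)$, which therefore extends to $\rho=0$. For $|\rho|\ge N^{-1/4}$ the error in \eqref{eq:psi} is $O(N^{-1/4})$. For smaller $|\rho|$ the same bound follows by comparison with $\rho=N^{-1/4}$. Integration against $\omega$ proves the first claim, with
\[ c_0=\int\rho^{-2}\log\gamma_\rho\,\omega(d\rho),\qquad\Phi(x)=h(x)+\int\psi_\rho(x)\,\omega(d\rho)-c_0x. \]
Here and below, expressions at $\rho=0$ are defined by continuity.

For $x\in(0,1)$, put $y=\frac12\log\{x/(1-x)\}$ and write the minimizing $\sigma$ as $\gamma e^{2b}$. The first-order condition and the envelope theorem give
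\[ e^{2y}=\frac{\gamma+e^{2b}}{\gamma+e^{-2b}},\qquad\rho^2\psi_\rho'(x)=2(b-y)+\log\gamma. \]
So $b$ is an odd increasing function of $y$. The function $F_\rho(y)=(b-y)/\rho^2$ is odd and is bounded by $(\log\gamma)/(2\rho^2)$. Differentiating the first relation and using $\gamma^2-1=\rho^2\gamma^2$,
\[ F_\rho'(y)=\frac{\gamma^2}{2+2\gamma\cosh2b},\qquad F_\rho'(0)=\B_\rho. \]
With $F=\int F_\rho\,\omega(d\rho)$ we obtain $\Phi'(x)=2\{F(y)-y\}$. Now $F$ is odd and bounded, $F'(0)=\B>1$, and $F'$ is strictly decreasing on $[0,\infty)$. Hence $F(y)=y$ has exactly one positive root $y^\star$, and $F'(y^\star)<1$. It follows that $\Phi$ is symmetric about $\frac12$ and has exactly two maximizers, at which $\Phi''<0$. Compactness gives the quadratic bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}
\label{ss:proof1}

Take $c_e=(w_e^-w_e^+)^{1/2}$ on every edge, so that the diagonal terms of $\|Lf\|^2$ are $(w_e^-+w_e^+)d_e^2$. Apply Lemma~\ref{lem:face} to each face, with the numbers from Lemma~\ref{lem:share}. By Lemma~\ref{lem:share}(a),
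\[ \|Lf\|^2\ge\sum_e\Bigl(1-\sum_j\theta_{e,j}\Bigr)(w_e^-+w_e^+)d_e^2\ge2(1-\B)\sum_ec_ed_e^2 \]
when $\B<1$. The first claim follows from \eqref{eq:bochner}. It holds for all weights, and hence for every $w_t$.

If $\B=1$, apply this result to $(1-1/p)\varphi$, which gives $\delta=2/p$. Restoring $\varphi$ multiplies each $w(S)$ by a factor between $e^{-C}$ and $e^C$, so \eqref{eq:PI} holds with $\delta=c/p$. In both cases Lemma~\ref{lem:alg} gives the sampler. The argument is uniform over the functions $\alpha\varphi$ with $0\le\alpha\le1$, so Section~\ref{ss:tuning} gives the FPRAS. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{ss:proof2}

A bisection of a graph with $\nu$ vertices is a vector $\tau\in\{\pm1\}^\nu$ with sum zero, and $\cut(\tau)$ counts the graph edges whose ends have opposite signs. Minimizing the cut over bisections is $\NP$-hard for $3$-regular graphs \citep{bui}. We reduce from this problem, and may assume that $\nu$ is large.

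The integral \eqref{eq:B} is continuous in the endpoints. We may therefore replace $[\ell,u]$ by an interval in its interior that has rational endpoints and still has $\B>1$. It is then enough to build matrices with spectrum within $o(1)$ of the new interval, which we again call $[\ell,u]$.

\subsubsection*{Part 1: the design}

Fix an integer $\varsigma\ge36$ with $(\varsigma+1)(1-\xi)\le\varsigma-8$. Constants may now depend on $\varsigma$. Put
\[ \eps=\nu^{-3},\qquad N=\nu^\varsigma,\qquad p=\nu N,\qquad R=\eps^3\nu N=\nu^{\varsigma-8}. \]
Then $N$ is even, $\nu N^{3/4}\le R$ and $p^{1-\xi}\le R$.

Give each vertex $v$ a block of $N$ variables. Let $M^0$ have a random involution $J_v$ as its diagonal block at $v$. For each graph edge $vv'$, let it have the blocks $\eps V_{vv'}$ and $\eps V_{vv'}^\top$, with $V_{vv'}$ Haar on $SO(N)$. All other blocks are zero, and the random matrices are independent. Then $\|M^0\|\le1+3\eps$.

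Obtain a symmetric rational matrix $M$ by setting the diagonal entries of $M^0$ to zero and rounding the others with error at most $p^{-2}$. Gram--Schmidt orthogonalization of Gaussian matrices produces $M$ in randomized polynomial time, with failure probability $o(1)$. A diagonal entry of $J_v$ is a $2$-Lipschitz function of a Haar matrix and has mean zero. So $\|M-M^0\|=O(N^{-1/4})$ with probability $1-o(1)$. The input is
\[ G=\frac{u+\ell}2I+\frac{u-\ell}2M,\qquad z\equiv1,\qquad s=p/2. \]
It has the required form with probability $1-o(1)$.

\subsubsection*{Part 2: the weight of a configuration}

Let $|S|=s$, let $S_v$ be the part of $S$ in block $v$, and let $k_v=|S_v|$. By \eqref{eq:loewner} and Weyl's inequality, $\log w(S)=s\varphi_0+\tr\chi(M^0_S)+O(R)$.

Let $P_v^\rho$ be the inverse of $I+\rho(J_v)_{S_v}$, padded with zeros to order $N$. Expand $\log\det(I+\rho M^0_S)$ in powers of $\rho\eps$. The first-order term vanishes because the perturbation has zero diagonal blocks. The remainder after the second order is $O(|\rho|^3\eps^3p)$. Hence
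\[ \tr\chi(M^0_S)=\sum_v\tr\chi\{(J_v)_{S_v}\}+\eps^2\sum_{vv'}\int\tr(P_v^\rho V_{vv'}P_{v'}^\rho V_{vv'}^\top)\,\omega(d\rho)+O(R), \]
where the second sum is over graph edges. For $\rho=0$ the expansion is exact.

Each summand is a $C\sqrt N$-Lipschitz function of at most three Haar matrices. As $S$ varies there are at most $3\nu4^N$ different summands. By \eqref{eq:conc}, with probability $1-o(1)$ they are all within $N^{3/4}$ of their means. We work on this event.

Define $\phi(k)\in L^2(\omega)$ by $\phi(k)(\rho)=N^{-1}\E\tr P_v^\rho$ when $k_v=k$. For symmetric $P$ we have $\E(VPV^\top)=N^{-1}(\tr P)I$. The integral for $vv'$ therefore has mean $N\langle\phi(k_v),\phi(k_{v'})\rangle$. With Lemma~\ref{lem:well} and $\sum_vk_v=s$, this gives, for all $S$ of size $s$,
\begin{gather}
\log w(S)+\sum_v\log\binom N{k_v}=\Psi(k)+O(R),\label{eq:flat}\\
\Psi(k)=s(\varphi_0+c_0)+N\sum_v\Phi(k_v/N)+\eps^2N\sum_{vv'}\langle\phi(k_v),\phi(k_{v'})\rangle.\notag
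\end{gather}
In particular, the configurations with profile $k=(k_v)$ have total weight $\exp\{\Psi(k)+O(R)\}$.

Adding one variable to $S_v$ adds a matrix $rr^\top/q$ to $P_v^\rho$. Here $r$ is the residual vector for $I+\rho J_v$, as in Lemma~\ref{lem:share}, so that $\|r\|\ge1$, and $q\le2$ is a Schur complement. This rank-one matrix is dominated by the new inverse, so its trace lies in $[1/2,1/(1-\rho_0)]$. Since $\omega\ne0$,
\begin{equation}
\label{eq:bilip}
c\,|k-k'|/N\le\|\phi(k)-\phi(k')\|\le C\,|k-k'|/N.
\end{equation}

\subsubsection*{Part 3: reading off a bisection}

Let $l^\star=\lfloor\Delta N\rfloor$ and $\phi^\pm=\phi(N/2\pm l^\star)$. As the graph is $3$-regular, every bisection $\tau$ satisfies
\[ \sum_{vv'}\langle\phi^{\tau_v},\phi^{\tau_{v'}}\rangle=\frac{3\nu}4\bigl(\|\phi^+\|^2+\|\phi^-\|^2\bigr)-\frac12\|\phi^+-\phi^-\|^2\cut(\tau). \]
The profile $k_v=N/2+\tau_vl^\star$ thus has $\Psi(k)=A_0-A_1\cut(\tau)+O(\nu)$. The numbers $A_0$ and $A_1$ are not random and depend on the graph only through $\nu$. By \eqref{eq:bilip}, $A_1=\frac12\eps^2N\|\phi^+-\phi^-\|^2$ is of exact order $\eps^2N=\nu^2R$.

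For an arbitrary profile with sum $s$, let $\tau_v$ be the sign of $k_v-N/2$, with ties broken arbitrarily. Put $x_v=|k_v/N-\frac12-\tau_v\Delta|$. If $\tau$ is a bisection, Lemma~\ref{lem:well} and \eqref{eq:bilip} give
\begin{equation}
\label{eq:upper}
\Psi(k)\le A_0-A_1\cut(\tau)+N\sum_v(C\eps^2x_v-\eta x_v^2)+O(\nu)\le A_0-A_1\cut(\tau)+O(R).
\end{equation}
If $\tau$ is not a bisection, then $\sum_vk_v=s$ forces $\sum_vx_v\ge\Delta$, so $\sum_vx_v^2\ge\Delta^2/\nu$. The whole coupling term is $O(\eps^2\nu N)$, and hence $\Psi(k)\le A_0-cN/\nu$. The loss $cN/\nu$ is of larger order than $\nu A_1$.

There are at most $(N+1)^\nu=e^{O(R)}$ profiles. Writing $\cut^\star$ for the minimum cut over bisections, we conclude that
\begin{equation}
\label{eq:logZ}
\log Z_s=A_0-A_1\cut^\star+O(R).
\end{equation}
We also conclude that the sign vector of a draw from $\pi_s$ is a minimum bisection with probability at least $1-\exp\{-A_1+O(R)\}=1-o(1)$. A sampler as in (i) would find a minimum bisection with probability at least $1/2-o(1)$, which implies $\NP=\RP$.

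For (ii) we must also compute $A_0$ and $A_1$. Given a bisection $\tau$, evaluate the left side of \eqref{eq:flat} at one configuration with profile $N/2+\tau_vl$ for each $1\le l\le N/2$, and take the maximum. By \eqref{eq:upper} and the choice $l=l^\star$, the result is $A_0-A_1\cut(\tau)+O(R)$. Do this for two bisections with different cuts in some $3$-regular graph on $\nu$ vertices, such as the prism. This determines $A_1$ within $O(R)$ and $A_0$ within $O(\nu R)$. An algorithm as in (ii) gives $\log Z_s$ within $R$, so \eqref{eq:logZ} determines the integer $\cut^\star$ within $O(1/\nu)$. Then $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{ss:proof3}

\subsubsection*{Part 1: $\B<1$}

Let $m\ge2$ be a large integer, chosen below, and put $D=3m$. The constants $C$ do not depend on $m$. If $p\le Ds$, Theorem~\ref{thm:easy} applies. Otherwise let $H$ consist of the $ms$ variables with the largest weights. Call these variables \emph{heavy} and the others \emph{light}, and use the same words for edges in their directions. Put
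\[ \D=\{S:|S\setminus H|\le s+1\}. \]
Fix $t\le t_+$, write $w$ for $w_t$, and put $x_j=tz_j$. By \eqref{eq:t},
\[ \sum_{j\notin H}x_j\le4\Lambda s,\qquad\max_{j\notin H}x_j\le\frac{4\Lambda s}{ms-s}\le\frac{8\Lambda}m. \]

Let $e=\{S,S+i\}$ be an edge in $\D$. The union of $H$, $S+i$ and any $ms$ further variables has size at most $Ds$. Lemma~\ref{lem:share} applies to the corresponding submatrix of $G$. It gives
\begin{equation}
\label{eq:rows}
\sum_{j\in H,\,j\ne i}\theta_{e,j}\le\B,\qquad\sum_{j\in H,\,j\ne i}K_{e,j}\le C,\qquad\sum_{j\notin H\cup(S+i)}x_jK_{e,j}\le\frac Cm.
\end{equation}
For the last bound, sort the indices by decreasing $x_j$ and cut them into groups of $ms$. The interactions in each group sum to at most $C$. The largest values of $x_j$ in the groups sum to at most $8\Lambda/m+4\Lambda s/(ms)$.

Take $c_e=(w_e^-w_e^+)^{1/2}$ on heavy edges and $c_e=w_e^+$ on light edges. The diagonal term of a heavy edge is $(w_e^-+w_e^+)d_e^2$, and that of a light edge is $c_ed_e^2+(c_ed_e)^2/w_e^-$. The cross terms are of four kinds.

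\emph{Two heavy directions.} By Lemma~\ref{lem:face} and \eqref{eq:rows}, these faces use at most a fraction $\B$ of each heavy diagonal term.

\emph{A heavy direction $i$ and a light direction $j$.} Here \eqref{eq:cross} reads
\[ Q=2\sqrt{w_{01}w_{11}}\,\bigl\{4\zeta^2+(e^{-2K}-1)d_{i0}d_{j0}-(e^{2K}-1)d_{i0}d_{j1}\bigr\}. \]
We have $0\le K\le C$ and $w_{01}+w_{11}\le\Lambda x_j(w_{00}+w_{10})$. The inequality of arithmetic and geometric means then gives
\[ Q\ge-CK\bigl\{m^{1/2}x_j(w_{00}+w_{10})d_{i0}^2+m^{-1/2}(c_{j0}d_{j0}^2+c_{j1}d_{j1}^2)\bigr\}. \]
By \eqref{eq:rows}, these faces use at most a fraction $Cm^{-1/2}$ of each heavy diagonal term and of each light term $c_ed_e^2$.

\emph{Two light directions, with the face inside $\D$.} Now
\[ Q=2w_{11}\bigl\{4\zeta^2-(1-e^{-4K})d_{i0}d_{j0}\bigr\}\ge-4\Lambda K\bigl(x_jc_{i0}d_{i0}^2+x_ic_{j0}d_{j0}^2\bigr). \]
These faces use at most a fraction $C/m$ of each light term $c_ed_e^2$.

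\emph{Two light additions to a set $S$ with $|S\setminus H|=s$.} These are the only pairs of adjacent edges whose face leaves $\D$. Combine their cross terms at $S$ with the unused terms $(c_ed_e)^2/w(S)$ of the light additions to $S$. The result is $(\sum_ec_ed_e)^2/w(S)$, summed over those additions, which is nonnegative.

Choose $m$ so that the fractions lost to the second and third kinds total at most $\delta=(1-\B)/2$, and so that $8\Lambda^2\le m$. Then $\|Lf\|^2\ge\delta\sum_ec_ed_e^2$. On light edges $w_e^+\le w_e^-$, so $c_e\le(w_e^-w_e^+)^{1/2}$ on all edges. Thus \eqref{eq:bochner} gives \eqref{eq:PI} on $\D$, and Lemma~\ref{lem:alg} gives the sampler. The same $m$ works for all $\alpha\varphi$ with $0\le\alpha\le1$, so Section~\ref{ss:tuning} gives the FPRAS.

\subsubsection*{Part 2: $\B>1$}

We may assume $\xi<1$. Start from an input of Theorem~\ref{thm:hard} with a large number $p_0$ of variables. Let $\Xi$ be a matrix of independent random signs with $p_0^3$ rows and $p_0^{\lceil4/\xi\rceil}$ columns. Append the diagonal block $\frac12(u+\ell)p_0^{-3}\,\Xi^\top\Xi$ to $G$, and give each new variable the weight $2^{-p_0^2}$.

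By Hoeffding's inequality, the new off-diagonal entries are all $o(1/p_0)$ with probability $1-o(1)$. Gershgorin's theorem then gives Assumption~\ref{a:sparse}. The rank is at most $p_0+p_0^3\le p^\xi$. Configurations that use a new variable have total weight at most $2^{-p_0^2}(\Lambda p)^s$, while $Z_s\ge\Lambda^{-s}$. So $\pi_s$ changes by $o(1)$ in total variation and $Z_s$ by a factor $1+o(1)$. The claim follows from Theorem~\ref{thm:hard}. \qed

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2019)]{anari}
Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. {\em Proc.\ STOC}; arXiv:1811.01816.

\bibitem[Audenaert et~al.(2010)]{audenaert}
Audenaert, K., Hiai, F., and Petz, D. (2010). Strongly subadditive functions. {\em Acta Math.\ Hungar.}, 128.

\bibitem[Bhatia(1997)]{bhatia}
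Bhatia, R. (1997). {\em Matrix Analysis}. Springer.

\bibitem[Boudou et~al.(2006)]{boudou}
Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. {\em J.\ Funct.\ Anal.}, 232.

\bibitem[Bui et~al.(1987)]{bui}
Bui, T.~N., Chaudhuri, S., Leighton, F.~T., and Sipser, M. (1987). Graph bisection algorithms with good average case behavior. {\em Combinatorica}, 7.

\bibitem[Carlson et~al.(2022)]{carlson}
Carlson, C., Davies, E., Kolla, A., and Perkins, W. (2022). Computational thresholds for the fixed-magnetization Ising model. {\em Proc.\ STOC}.

\bibitem[Chen and Liu(2026)]{chen}
Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

\bibitem[Friedland and Gaubert(2013)]{friedland}
Friedland, S. and Gaubert, S. (2013). Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. {\em Linear Algebra Appl.}, 438.

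\bibitem[George(2010)]{george}
George, E.~I. (2010). Dilution priors: compensating for model space redundancy. {\em IMS Collections}, 6.

\bibitem[Hans et~al.(2007)]{hans}
Hans, C., Dobra, A., and West, M. (2007). Shotgun stochastic search for ``large $p$'' regression. {\em J.\ Amer.\ Statist.\ Assoc.}, 102.

\bibitem[Ishibashi et~al.(2026)]{ishibashi}
Ishibashi, H., Kawashima, T., and Hino, H. (2026). Generalized determinantal point processes for attraction and repulsion with distinct interaction kernels. arXiv:2610.12894.

\bibitem[Kojima and Komaki(2016)]{kojima}
Kojima, M. and Komaki, F. (2016). Determinantal point process priors for Bayesian variable selection in linear regression. {\em Statist.\ Sinica}, 26.

\bibitem[Krishna et~al.(2009)]{krishna}
Krishna, A., Bondell, H.~D., and Ghosh, S.~K. (2009). Bayesian variable selection using an adaptive powered correlation prior. {\em J.\ Statist.\ Plann.\ Inference}, 139.

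\bibitem[Li and Zhang(2010)]{li}
Li, F. and Zhang, N.~R. (2010). Bayesian variable selection in structured high-dimensional covariate spaces with applications in genomics. {\em J.\ Amer.\ Statist.\ Assoc.}, 105.

\bibitem[Liu et~al.(2018)]{liu}
Liu, C., Yang, Y., Bondell, H., and Martin, R. (2018). Bayesian inference in high-dimensional linear models using an empirical correlation-adaptive prior. arXiv:1810.00739.

\bibitem[Meckes(2019)]{meckes}
Meckes, E.~S. (2019). {\em The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Ohsaka(2022)]{ohsaka}
Ohsaka, N. (2022). Some inapproximability results of MAP inference and exponentiated determinantal point processes. arXiv:2109.00727.

\bibitem[Rebeschini and Karbasi(2015)]{rebeschini}
Rebeschini, P. and Karbasi, A. (2015). Fast mixing for discrete point processes. {\em Proc.\ COLT}.

\bibitem[Sly(2010)]{sly}
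Sly, A. (2010). Computational transition at the uniqueness threshold. {\em Proc.\ FOCS}.

\bibitem[Zanella(2020)]{zanella}
Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. {\em J.\ Amer.\ Statist.\ Assoc.}, 115.

\bibitem[Zhang and Huang(2008)]{zhang}
Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. {\em Ann.\ Statist.}, 36.

\end{thebibliography}

\end{document}
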